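# Mesh-independent eigenvalue counts for a diagonalization based preconditioner in parabolic optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heinkenschloss and Kroeger precondition the $\theta$-scheme optimality system of a time-invariant linear-quadratic control problem with its time-periodic counterpart. They show that at most $2n_y$ eigenvalues of the preconditioned matrix differ from one, where $n_y$ is the state dimension. For stable systems and $\theta\in[1/2,1]$, we bound the number $N(\varepsilon)$ of eigenvalues farther than $\varepsilon$ from one by two numerical ranks, and we prove their conjecture on the limit of small time steps. For coercive advection-diffusion problems on quasi-uniform meshes in dimension $d\le3$, with arbitrary control and observation regions, this gives an explicit bound independent of $n_y$, provided the time step is not too large. If in addition the regions have positive distance, then $N(\varepsilon)=O(\log^d(1/(\alpha\varepsilon)))$, where $\alpha$ is the control penalty, and the GMRES iteration count grows with $1/\alpha$ at most like $\log^d(1/\alpha)$. For the heat equation and sufficiently fine discretizations this eigenvalue count is sharp. In the same setting and for fixed $\alpha$, our bound is also sharp for polyhedral regions that touch or overlap inside the domain.

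**Mathematics Subject Classification.** 65F08, 65F10, 65M12, 65Y05, 49M41.

**Keywords and phrases:** Optimal control, parallel-in-time, preconditioning, Hankel singular values, GMRES.

## 1. Introduction

This paper analyzes the spectrum of a parallel-in-time preconditioner for linear-quadratic optimal control. The data are real matrices
$$
\begin{aligned}
&Q=Q^T\succeq0,\quad R=R^T\succ0,\quad B\in\mathbb R^{n_y\times n_u},\quad M,A\in\mathbb R^{n_y\times n_y},\\
&M\text{ invertible, all eigenvalues of }M^{-1}A\text{ with positive real part,}
\end{aligned}\tag{1.1}
$$
an initial state $y_0$, and square integrable functions $q_y,q_u,f$. The problem is
$$
\begin{aligned}
\min\quad&\int_0^T\tfrac12y^TQy+q_y^Ty+\tfrac12u^TRu+q_u^Tu\,dt,\\
\text{s.t.}\quad&M\dot y+Ay+Bu=f,\qquad y(0)=y_0.
\end{aligned}\tag{1.2}
$$
The $\theta$-scheme with $n_t$ steps turns its optimality conditions into a linear system with matrix $\mathbf K_{\rm init}$. Extending [2], Heinkenschloss and Kroeger [1] use the time-periodic version $\widetilde{\mathbf K}_{\rm per}$ as a preconditioner. The FFT splits it into $n_t$ independent spatial systems.

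Our work is motivated by [1, Thm. 3.5], which states that at most $2n_y$ eigenvalues of $\mathbf P=\widetilde{\mathbf K}_{\rm per}^{-1}\mathbf K_{\rm init}$ differ from one. This number grows under mesh refinement, so it does not explain the iteration counts observed in [1]. Estimates for the remaining eigenvalues are left open there.

Our main result replaces $2n_y$ by a quantity that depends on the geometry instead of the mesh. Let $N(\varepsilon)$ be the number of eigenvalues $\lambda$ of $\mathbf P$, with algebraic multiplicity, such that $|\lambda-1|>\varepsilon$. Consider a coercive parabolic problem in $\Omega\subset\mathbb R^d$ with control region $\Omega_c$, observation region $\Omega_o$ and control penalty $\alpha$, discretized as in Section 3.1. Put
$$\rho(x)=\operatorname{dist}(x,\Omega_c)+\operatorname{dist}(x,\Omega_o),\qquad r=(\varepsilon\sqrt\alpha)^{1/2}.$$
Under the time step condition (3.7), which for backward Euler reads $n_t\ge C_0\log(1/r)$, Theorem 3.4 gives
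$$
N(\varepsilon)\le C\,J(r),\qquad J(r)=\int_\Omega\Big(\frac{\log(1+\rho(x)/r)}{\rho(x)}\Big)^d dx.\tag{1.3}
$$
The integrand is $r^{-d}$ where $\rho=0$. Three cases result.

| Regions | Order of the bound for $N(\varepsilon)$ |
|---|---|
| at positive distance | $\log^d(1/r)$ |
| polyhedral, closures meet in finitely many points | $\log^{d+1}(1/r)$ |
| polyhedral, closures meet in a set of dimension $e\ge1$ | $r^{-e}$ |

For fine discretizations of the heat equation, the first order is attained uniformly in $\alpha$ and $\varepsilon$. The other two are attained for fixed $\alpha$ when the contact occurs inside $\Omega$ (Theorem 4.1). Under the hypotheses of (1.3) we also prove a GMRES bound (Theorem 3.7).

The closest earlier results assume distributed control and full observation. Bouillon, Samaey and Meerbergen [3] compute the eigenvalues for self-adjoint $A$ and backward Euler, and bound GMRES for a skew-circulant variant. Related preconditioners are analyzed in [4, 5], and Garai [6] treats the continuous iteration mode by mode. For Stokes control, [7, Thm. 1] is a rank count like that of [1]. We need neither symmetry of $A$ nor a relation between the two regions.

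Several tools are borrowed. The trace argument in Section 2.3 adapts the classical one for dissipative operators [8]. The exponential weights follow Davies [9], and the iterated use of Poincaré's inequality is inspired by Bebendorf and Hackbusch [10]. The GMRES product estimate goes back to Moret [11]; see also [12]. Opmeer [13] proves fast decay of Hankel singular values for analytic systems, and Lazar and Zuazua [14] use observability to bound eigenvalues of heat Gramians.

Section 2 treats general matrices (1.1) and proves the conjecture of [1, App. B]. Section 3 treats parabolic problems. Section 4 states the lower bounds, which are proved in Appendices A and B.

## 2. General linear-quadratic problem

We first reduce $\mathbf P$ to a matrix acting on end point values and then count the eigenvalues of that matrix. Throughout, (1.1) holds, $\theta\in[1/2,1]$ and $\delta t=T/n_t$.

### 2.1. Discretized optimality system

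The homogeneous form of [1, (3.2)] is, for $k=1,\dots,n_t$,
$$
\begin{aligned}
M(y_k-y_{k-1})+\delta tA(\theta y_k+(1-\theta)y_{k-1})-\delta tBR^{-1}B^T(\theta p_k+(1-\theta)p_{k-1})&=0,\\
M^T(p_{k-1}-p_k)+\delta tA^T(\theta p_{k-1}+(1-\theta)p_k)+\delta tQ(\theta y_{k-1}+(1-\theta)y_k)&=0.
\end{aligned}\tag{2.1}
$$
The matrix $\mathbf K_{\rm init}$ maps $(y_1,\dots,y_{n_t},p_0,\dots,p_{n_t-1})$ to the left hand sides with $(y_0,p_{n_t})=0$. The matrix $\widetilde{\mathbf K}_{\rm per}$ does so with $(y_0,p_{n_t})=(y_{n_t},p_0)$. Both are invertible [1, Thms. 3.2, 3.4].

We may assume that $M$ is symmetric positive definite, since replacing $(M,A,B,p)$ by $(I,M^{-1}A,M^{-1}B,M^Tp)$ changes $\mathbf P$ by a similarity. We use the variables $M^{1/2}y$, $M^{1/2}p$, again called $y,p$, and set
$$
\begin{gathered}
\hat A=M^{-1/2}AM^{-1/2},\qquad\hat B=M^{-1/2}BR^{-1/2},\qquad\hat C=Q^{1/2}M^{-1/2},\qquad\gamma=(2\theta-1)\delta t,\\
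F=(I+\theta\delta t\hat A)^{-1},\qquad U=F(I-(1-\theta)\delta t\hat A),\qquad E=I+\gamma\hat A,\qquad\Psi=U^{n_t}.
\end{gathered}
$$

Let $s_1(Z)\ge s_2(Z)\ge\dots$ be the singular values of $Z$, and let $\nu(Z,\tau)=\#\{j:s_j(Z)\ge\tau\}$. We use Weyl's and Horn's inequalities [15, Sect. 3.3]:
$$
\nu(Z_1+Z_2,\tau_1+\tau_2)\le\nu(Z_1,\tau_1)+\nu(Z_2,\tau_2),\qquad
s_j(Z_1\cdots Z_m)^j\le\prod_{l\le m}\prod_{i\le j}s_i(Z_l).\tag{2.2}
$$

### 2.2. Reduction to the end points

Let $\mathbf L$ map $(y_0,p_{n_t})$ to the solution of (2.1). Let $\Gamma$ extract $(y_{n_t},p_0)$, and put $\mathbf S=\Gamma\mathbf L$.

Let $\mathsf O$ have block rows $\sqrt{\delta t}\,\hat CEFU^{k-1}$, and let $\mathsf R$ have block columns $\sqrt{\delta t}\,U^{n_t-j}F\hat B$, for $1\le j,k\le n_t$. Their product $H=\mathsf O\mathsf R$ is, up to column order, the Hankel matrix of the scheme. Let $\mathsf T$ have the blocks
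$$\mathsf T_{kj}=\delta t\,\hat C\big(\theta U^{k-1-j}+(1-\theta)U^{k-j}\big)F\hat B,$$
where terms with negative exponent are omitted.

**Lemma 2.1.** *The eigenvalues of $\mathbf P$ are one, repeated $2n_y(n_t-1)$ times, and the $2n_y$ numbers $1/(1-\mu)$, where $\mu$ runs through the eigenvalues of $\mathbf S$. Moreover, $\mathbf S=\mathbf S_0+\mathbf{RNO}$ with*
$$
\mathbf S_0=\begin{pmatrix}\Psi&0\\0&\Psi^T\end{pmatrix},\quad
\mathbf R=\begin{pmatrix}0&\mathsf R\\-E^{-T}\mathsf O^T&0\end{pmatrix},\quad
\mathbf N=\begin{pmatrix}I&-\mathsf T\\\mathsf T^T&I\end{pmatrix}^{-1},\quad
\mathbf O=\begin{pmatrix}\mathsf O&0\\0&\mathsf R^TE^T\end{pmatrix},\tag{2.3}
$$
*and $\|\mathbf N\|\le1$. If $\zeta\in\mathbb R$ and $a=\|(I-\zeta\Psi)^{-1}\|<\infty$, then*
$$\|(I-\zeta\mathbf S)^{-1}\|\le a+|\zeta|a^2\|\mathbf O\|\|\mathbf R\|.\tag{2.4}$$

*Proof.* The definitions give $\mathbf P^{-1}=I-\mathbf L\Gamma$, which proves the first claim. Put
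$$z_k=\sqrt{\delta t}\,\hat C(\theta y_{k-1}+(1-\theta)y_k),\qquad u_k=\sqrt{\delta t}\,\hat B^T(\theta p_k+(1-\theta)p_{k-1}).$$
Then (2.1) reads $y_k=Uy_{k-1}+\sqrt{\delta t}F\hat Bu_k$ and $p_{k-1}=U^Tp_k-\sqrt{\delta t}F^T\hat C^Tz_k$. The matrices $E,F,U$ commute and $\theta I+(1-\theta)U=EF$. Solving the recursions therefore gives
$$z=\mathsf Oy_0+\mathsf Tu,\quad u=\mathsf R^TE^Tp_{n_t}-\mathsf T^Tz,\quad y_{n_t}=\Psi y_0+\mathsf Ru,\quad p_0=\Psi^Tp_{n_t}-E^{-T}\mathsf O^Tz.$$
This is (2.3). Since $\mathbf N^{-1}$ is the identity plus a skew-symmetric matrix, $\|\mathbf N\|\le1$.

If $(I-\zeta\mathbf S)\xi=w$ and $v=\mathbf{NO}\xi$, then $\xi=(I-\zeta\mathbf S_0)^{-1}(w+\zeta\mathbf Rv)$ and
$$\big(\mathbf N^{-1}-\zeta\mathbf O(I-\zeta\mathbf S_0)^{-1}\mathbf R\big)v=\mathbf O(I-\zeta\mathbf S_0)^{-1}w.$$
The matrix on the left is again the identity plus a skew-symmetric matrix. Hence $\|v\|\le a\|\mathbf O\|\|w\|$, and (2.4) follows. ∎

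For $\lambda=1/(1-\mu)$ and $\varepsilon\le1/2$, the identity $|\lambda-1|=|\mu|/|1-\mu|$ gives
$$|\mu|>2\varepsilon\ \Longrightarrow\ |\lambda-1|>\varepsilon\ \Longrightarrow\ |\mu|>\varepsilon/2.\tag{2.5}$$

### 2.3. Spectrum of the preconditioned matrix

A non-normal matrix can have many more eigenvalues than singular values above a given threshold. An energy identity allows us to count the eigenvalues of $\mathbf S$ nevertheless.

**Theorem 2.2.** *Let $b>\max\{1,\|\Psi\|,\|\mathsf O\|,\|\mathsf R\|\}$ and $0<\tau\le1$. The number of eigenvalues of $\mathbf S$ with $|\mu|>\tau$ is at most*
$$8\,\nu(H,\tau/8)+16\,\nu\big(\Psi,\tau^3/(96b^4)\big).$$
*With $\tau=\varepsilon/2$ and $\varepsilon\le1/2$, this bounds $N(\varepsilon)$.*

*Proof.* Put $\sigma=\tau^3/(96b^4)$. A similarity with $\operatorname{diag}(I,E^T)$ removes $E$ from (2.3). We prove the bound for any matrix of the resulting form.

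We may assume that $\mathbf O$ is injective. Indeed, append rows $\eta I$ to $\mathsf O$, columns $\eta I$ to $\mathsf R$, and zeros to $\mathsf T$. For small $\eta>0$ the condition on $b$ persists, the eigenvalue count does not decrease, and the two singular value counts do not increase.

Define the Hermitian form $[w,w']=i\,w^*\mathbf Jw'$, where $\mathbf J(y,p)=(p,-y)$. Let $w=\mathbf S\xi$ and $v=(z,u)=\mathbf{NO}\xi$. The number $(\mathbf S_0\xi)^*\mathbf J\xi$ is imaginary, and $(\mathbf Rv)^*\mathbf J\xi=v^*\mathbf O\xi=v^*\mathbf N^{-1}v$. Thus
$$\operatorname{Im}[w,\xi]=\|v\|^2>0\qquad(\xi\ne0).\tag{2.6}$$
In particular, $\mathbf S$ has no real eigenvalue.

Let $V$ be the spectral subspace for $|\mu|>\tau$, $\operatorname{Im}(1/\mu)>0$. Put $m=\dim V$ and $Z=(\mathbf S|_V)^{-1}$. Since $\mathbf S$ is real, the number to be bounded is $2m$. For $0\ne w\in V$, the curve $w(t)=e^{itZ}w$ tends to zero as $t\to\infty$, and $[w(t),w(t)]$ is strictly decreasing by (2.6). Hence $[\cdot,\cdot]$ is positive definite on $V$.

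The Euclidean singular values of $\mathbf S|_V$ are at most $2b^2$, and their product is at least $\tau^m$. At least $m/2$ of them are therefore at least $\tau^2/(2b^2)$. Consequently there is a subspace $V'\subset V$ with
$$\dim V'\ge m/2-2\nu(\Psi,\sigma)-\nu(H,\tau/8)$$
such that, for $w\in V'$ and $\xi=Zw$,
$$\|\xi\|\le2b^2\tau^{-2}\|w\|,\qquad\|\mathbf S_0\xi\|\le\sigma\|\xi\|,\qquad\|Hu\|\le\tfrac\tau8\|u\|.$$
From $\|w\|\le\sigma\|\xi\|+b\|v\|$ we obtain $\|\xi\|\le4b^3\tau^{-2}\|v\|$, and then $\|\mathbf S_0\xi\|\le\tau\|v\|/(24b)$. Also $|[\mathbf Rv,\mathbf Rv]|\le2|z^*Hu|\le\tau\|v\|^2/8$. Expanding $w=\mathbf S_0\xi+\mathbf Rv$ yields
$$[w,w]\le\big(\tfrac18+\tfrac1{12}+\tfrac1{576}\big)\tau\|v\|^2\le\tfrac\tau4\operatorname{Im}[w,Zw]\qquad(w\in V').$$

Choose a $[\cdot,\cdot]$-orthonormal basis $w_j$ of $V$ that extends one of $V'$. By (2.6),
$$\frac4\tau\dim V'\le\sum_j\operatorname{Im}[w_j,Zw_j]=\operatorname{Im}\operatorname{tr}Z\le\frac m\tau.$$
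Hence $m\le8\nu(\Psi,\sigma)+4\nu(H,\tau/8)$. ∎

### 2.4. Limit of small time steps

Let $\mathbf S_T$ map $(y(0),p(T))$ to $(y(T),p(0))$ for the system
$$\dot y+\hat Ay=\hat B\hat B^Tp,\qquad-\dot p+\hat A^Tp=-\hat C^T\hat Cy.$$
The next statement is conjectured in [1, Sect. 3.3, App. B].

**Theorem 2.3.** *For fixed matrices, $T$ and $\theta$, we have $\mathbf S\to\mathbf S_T$ as $n_t\to\infty$, and $I-\mathbf S_T$ is invertible. Hence the $2n_y$ eigenvalues in Lemma 2.1 converge, with multiplicity, to the numbers $1/(1-\mu)$ formed from the eigenvalues of $\mathbf S_T$.*

*Proof.* With $g(t)=\hat Ce^{-t\hat A}\hat B$, define for functions on $(0,t)$
$$
(\mathsf O_ty)(s)=\hat Ce^{-s\hat A}y,\quad\mathsf R_tu=\int_0^te^{-(t-s)\hat A}\hat Bu(s)\,ds,\quad(\mathsf T_tu)(s)=\int_0^sg(s-s')u(s')\,ds'.\tag{2.7}
$$
Variation of constants shows that $\mathbf S_T$ has the form (2.3) with $\mathsf O_T,\mathsf R_T,\mathsf T_T$, $\Psi=e^{-T\hat A}$ and $E=I$. Thus (2.4) holds for $\mathbf S_T$, and $\zeta=1$ gives the invertibility.

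Identify $(u_k)$ isometrically with the step function in $L^2(0,T)$ whose values are $u_k/\sqrt{\delta t}$, and likewise $(z_k)$. We have $E,F\to I$ and $U^k=e^{-k\delta t\hat A}+O(\delta t)$ uniformly for $k\le n_t$. Therefore $\Psi\to e^{-T\hat A}$, and the kernels of $\mathsf O,\mathsf R,\mathsf T$ converge in $L^2$ to those in (2.7) with $t=T$. All factors in (2.3) converge in norm. ∎

## 3. Parabolic problem

We now estimate the two numerical ranks in Theorem 2.2. This leads to (1.3) and to the GMRES bound.

### 3.1. Problem specification

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded Lipschitz polyhedron with a shape regular, quasi-uniform simplicial mesh of maximal diameter $h\le1$. We identify a vector of values at the interior nodes $x_i$ with the continuous piecewise linear function that vanishes outside $\Omega$. Its $L^2$ and $H^1$ norms are $\|\cdot\|_0$ and $\|\cdot\|_1$.

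The matrices $M=M^T=\sum_KM_K$ and $A=\sum_KA_K$ are sums over the elements $K$. We assume, for all complex $y,z$,
$$
\begin{aligned}
|z^*M_Ky|&\le C\|y\|_{L^2(K)}\|z\|_{L^2(K)},&y^*My&\ge c\|y\|_0^2,\\
|z^*A_Ky|&\le C\|y\|_{H^1(K)}\|z\|_{H^1(K)},&\operatorname{Re}y^*Ay&\ge c\|y\|_1^2.
\end{aligned}\tag{3.1}
$$
The regions $\Omega_c,\Omega_o\subset\overline\Omega$ are arbitrary nonempty sets with distance functions $d_c,d_o$, so that $\rho=d_c+d_o$. We assume
$$
\begin{aligned}
BR^{-1}B^T&\preceq\alpha^{-1}M,&&\text{row $i$ of $B$ vanishes if }d_c(x_i)>h,\\
Q&\preceq M,&&\text{row $i$ of $Q$ vanishes if }d_o(x_i)>h.
\end{aligned}\tag{3.2}
$$
Finally, $0<\alpha\le1$, $T\ge1$ and $\delta t\le1$.

This covers Galerkin discretizations of coercive advection-diffusion operators with bounded measurable coefficients, with or without mass lumping. It also covers upwind differences for constant advection on a uniform grid, after all matrices are multiplied by the cell volume. Examples (4.2) and (4.3) of [1] are of these types.

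Unless stated otherwise, $C,c>0$ depend only on $\Omega$, the mesh regularity and the constants in (3.1). The function $t\mapsto\log(1+t)/t$ decreases and $\rho$ is bounded, so
$$c\log^d(1+1/r)\le J(r)\le|\Omega|r^{-d},\qquad J(r/a)\le a^dJ(r)\quad(a\ge1).\tag{3.3}$$

### 3.2. Singular value estimates

Write $\mathcal E(t)=e^{-tM^{-1}A}$ and $D_\varphi=\operatorname{diag}(e^{\varphi(x_i)})$. In the next two lemmas, nodal vectors carry the norm $\|\cdot\|_0$, which is equivalent to $h^{d/2}$ times the Euclidean norm.

**Lemma 3.1.** *There is $c_0\in(0,1]$ with the following property. If $w\ge h/c_0$ and $\varphi$ is real with Lipschitz constant at most $1/w$, then $\operatorname{Re}y^*D_\varphi MD_{-\varphi}y\ge c\|y\|_0^2$, and $y'=D_\varphi\mathcal E(t)D_{-\varphi}y$ satisfies*
$$\|y'\|_0+\sqrt t\,\|y'\|_1\le C\|y\|_0\qquad(0<t\le w^2).$$

*Proof.* Put $M_\varphi=D_\varphi MD_{-\varphi}$ and $A_\varphi=D_\varphi AD_{-\varphi}$. In the contribution of an element $K$ we may subtract a constant from $\varphi$, so that $e^{\pm\varphi}-1=O(h/w)$ on $K$. By the inverse inequality, $(D_{\pm\varphi}-I)y$ then has $H^1(K)$ norm at most $Cw^{-1}\|y\|_{L^2(K)}$. Summation gives
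$$|z^*(M_\varphi-M)y|\le C\tfrac hw\|y\|_0\|z\|_0,\qquad|y^*(A_\varphi-A)y|\le C\big(w^{-1}\|y\|_0\|y\|_1+w^{-2}\|y\|_0^2\big).$$
The first claim follows for small $c_0$.

By (3.1), $|\arg y^*Ay|\le\vartheta_0<\pi/2$. Fix $\vartheta\in(\pi/2,\pi-\vartheta_0)$. For $|\arg s|\le\vartheta$ we have
$$|y^*(sM+A)y|\ge c(|s|\|y\|_0^2+\|y\|_1^2).$$
The same holds for $sM_\varphi+A_\varphi$ if $c_0$ is small and $|s|\ge C_1w^{-2}$ with $C_1$ large. For these $s$, the vector $y_s=(sM_\varphi+A_\varphi)^{-1}M_\varphi y$ obeys $|s|\|y_s\|_0+|s|^{1/2}\|y_s\|_1\le C\|y\|_0$. Insert this into $y'=\frac1{2\pi i}\int e^{st}y_s\,ds$. The contour consists of the arc $|s|=C_1/t$, $|\arg s|\le\vartheta$, and the two rays $\arg s=\pm\vartheta$ from its ends to infinity. ∎

Let $\mathcal H$ be the operator on $L^2(0,\infty)$ with kernel $g(t+t')$, and let $\hat g(s)=\int_0^\infty e^{-st}g(t)\,dt$.

**Lemma 3.2.** *For all $\tau,s>0$, we have $\nu(\mathcal H,\tau)+\nu(\hat g(s),\tau)\le CJ\big((\tau\sqrt\alpha)^{1/2}\big)$.*

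*Proof.* **Factorization at one scale.** Fix $w\ge h/c_0$ and an integer $m\ge1$. The functions
$$\varphi_l=\big((1-l/m)d_c-(l/m)d_o\big)/w,\qquad0\le l\le m,$$
have Lipschitz constant at most $1/w$. Put
$$g_o(t)=Q^{1/2}\mathcal E(t)D_{-\varphi_m},\qquad g_c(t)=D_{\varphi_0}\mathcal E(t)M^{-1}BR^{-1/2}.$$
We have $|\varphi_m|\le1$ at the nonzero rows of $Q$, and $|\varphi_0|\le1$ at those of $B$. Thus (3.2) and repeated use of Lemma 3.1 give
$$\|g_o(t)\|+\sqrt\alpha\,\|g_c(t)\|\le C^{1+t/w^2}.\tag{3.4}$$
With $Z_l=D_{-\rho/(mw)}\,D_{\varphi_l}\mathcal E(w^2)D_{-\varphi_l}$ and $Z=Z_{m-1}\cdots Z_0$, we have
$$g(t+mw^2+t')=g_o(t)Zg_c(t'),\qquad g(t+t')=g_o(t)D_{-\rho/w}\,g_c(t').\tag{3.5}$$

**Rank at one scale.** Let $\eta=e^{-L}$, with $L>0$ to be chosen, and set
$$\omega=\{x\in\Omega:\rho(x)\le(L+2)mw\},\qquad v(m,w)=w^{-d}\,|\{x\in\Omega:\rho(x)\le(L+4)mw\}|.$$
The set $\omega$ contains the elements adjacent to all nodes where $\rho\le Lmw$. Hence, for $y'=D_{\varphi_l}\mathcal E(w^2)D_{-\varphi_l}y$,
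$$\|Z_ly\|_0\le C\big(\|y'\|_{L^2(\omega)}+\eta\|y'\|_0\big).$$

If $\eta w<1$, cover $\omega$ by the cubes of a grid of side $\eta w$ that meet it. Since $\Omega$ is Lipschitz, there are $j\le C_\eta v(m,w)$ such cubes. If $y'$ has mean zero on each, Poincaré's inequality gives $\|y'\|_{L^2(\omega)}\le C\eta w\|y'\|_1$. If $\eta w\ge1$, this inequality needs no conditions, and we put $j=0$.

By Lemma 3.1, $\|Z_l\|\le C$ and $s_{j+1}(Z_l)\le C\eta$, with $C$ independent of $\eta$. Now (2.2) gives
$$s_{2j+1}(Z)\le(C\sqrt\eta)^m.\tag{3.6}$$
If $w<2h/c_0$, at most $Cv(m,w)$ nodes satisfy $\rho\le Lmw$. In that case (3.6) also holds for $D_{-\rho/w}$, with some $j\le Cv(m,w)$.

Fix $\eta$ so small that, for every $m\ge1$, (3.6) and (3.4) together yield the following. Replacing the middle factor in (3.5) by its best approximation of rank $2j$ causes an error of at most $\alpha^{-1/2}8^{-m}$ for $t,t'\le8mw^2$.

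**Summation over scales.** Given $r>0$, put $w_n=2^nr$, $m_n=n+1$ and $t_n=m_nw_n^2$, so that $t_{n+1}\le8t_n$. Let $n_0\ge0$ be the first index with $w_n\ge h/c_0$. Split $(0,\infty)^2$ into the square $(0,t_{n_0})^2$ and the rectangles
$$(t_n,t_{n+1})\times(0,t_{n+1}),\qquad(0,t_n)\times(t_n,t_{n+1}),\qquad n\ge n_0.$$
By the first factorization in (3.5), the part of $\mathcal H$ on such a rectangle is within $\alpha^{-1/2}t_{n+1}8^{-m_n}$ of an operator of rank at most $Cv(m_n,w_n)$.

If $n_0>0$, then $w_{n_0}<2h/c_0$, and the second factorization gives the same statement for the square. If $n_0=0$, the part on the square has norm at most $\alpha^{-1/2}r^2$, because $\|g(t)\|\le\alpha^{-1/2}$. The errors sum to at most $C\alpha^{-1/2}r^2$.

The ranks sum to at most $C\sum_nv(m_n,w_n)$. For $x\in\Omega$, let $n$ be the first index with $\rho(x)\le(L+4)m_nw_n$. Then $x$ contributes at most $2w_n^{-d}$ to the integrand of this sum, whereas
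$$\frac{\log(1+\rho(x)/r)}{\rho(x)}\ge\frac{\log(1+2^n)}{(L+4)(n+1)w_n}\ge\frac c{w_n}.$$
The total rank is therefore at most $CJ(r)$, and (3.3) gives the claim for $\mathcal H$. For $\hat g(s)$, split the integral at the points $t_n$, $n\ge n_0$, and use (3.5) with $t'=0$. The same rank and error bounds apply. ∎

The damping of high spatial frequencies by the time stepping is measured by
$$\kappa=\min\{1,\ 2\theta-1+h^2/\delta t\}.$$

**Lemma 3.3.** *There is $b=C\alpha^{-1/2}$ with $b>\max\{1,\|\mathbf O\|,\|\mathbf R\|\}$. Moreover, $\|U\|<1$, and for all $j\ge1$ and $\tau>0$,*
$$s_j(\Psi)\le\exp\big(-c\min\{j^{2/d},\kappa n_t\}\big),\qquad\nu(H,\tau)\le CJ\big((\tau\sqrt\alpha)^{1/2}\big).$$

*Proof.* Let $z=Fy$, $a_1=\delta t\operatorname{Re}z^*\hat Az$ and $a_2=\delta t^2\|\hat Az\|^2$. Then
$$\|y\|^2=\|z\|^2+2\theta a_1+\theta^2a_2,\qquad\|y\|^2-\|Uy\|^2=2a_1+(2\theta-1)a_2.$$
The inverse inequality gives $a_1\ge c(h^2/\delta t)a_2$. By Weyl's law, the Dirichlet eigenvalues $\lambda_j$ of $-\Delta$ in $\Omega$ are comparable to $j^{2/d}$. Thus $a_1\ge c\,\delta t\,j^{2/d}\|z\|^2$ on a subspace of codimension less than $j$. It follows that $s_j(U)^2\le1-c\min\{\delta t\,j^{2/d},\kappa\}$. Now (2.2) and $T\ge1$ give the bound for $\Psi$.

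Define the Gramians
$$G_c=\delta t\sum_{j\ge0}U^jF\hat B(U^jF\hat B)^T,\qquad G_o=\delta t\sum_{j\ge0}(\hat CFU^j)^T\hat CFU^j.$$
The Stein equation for $G_c$ is equivalent to $\hat AG_c+G_c\hat A^T+\gamma\hat AG_c\hat A^T=\hat B\hat B^T$. Hence
$$G_c\preceq\bar G_c:=\int_0^\infty e^{-t\hat A}\hat B\hat B^Te^{-t\hat A^T}dt,\qquad EG_cE^T=G_c+\gamma\hat B\hat B^T.$$
Likewise $G_o\preceq\bar G_o$, the continuous observability Gramian, and $E^TG_oE=G_o+\gamma\hat C^T\hat C$. We have $\mathsf R\mathsf R^T\preceq G_c$ and $\mathsf O^T\mathsf O\preceq E^TG_oE$. Coercivity gives $\alpha\|\bar G_c\|+\|\bar G_o\|\le C$, and $\gamma\le1$. This proves the statement on $b$.

The singular values of $H$ are bounded by those of the block column with entries $G_o^{1/2}G_c^{1/2}$ and $\sqrt\gamma\,\hat CG_c^{1/2}$. For $\gamma>0$, the second entry has the same nonzero singular values as the block row
$$\big(\sqrt\gamma\,\hat CE^{-1}G_c^{1/2},\ \ \gamma\hat CE^{-1}\hat B\big).$$
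Here $\gamma E^{-T}\hat C^T\hat CE^{-1}\preceq G_o$ and $\gamma\hat CE^{-1}\hat B=\hat g(1/\gamma)$. Since $s_j(\mathcal H)=s_j(\bar G_o^{1/2}\bar G_c^{1/2})$, we conclude that
$$\nu(H,3\tau)\le2\nu(\mathcal H,\tau)+\nu(\hat g(1/\gamma),\tau),$$
without the last term if $\gamma=0$. Apply Lemma 3.2. ∎

### 3.3. Eigenvalue count

**Theorem 3.4.** *Under the assumptions of Section 3.1 there are constants $C_0,C$, independent of $h,n_t,T,\theta,\alpha,\varepsilon,\Omega_c,\Omega_o$, with the following property. If $0<\varepsilon\le1/4$, $r=(\varepsilon\sqrt\alpha)^{1/2}$ and*
$$\kappa n_t\ge C_0\log(1/r),\tag{3.7}$$
*then $N(\varepsilon)\le CJ(r)$.*

*Proof.* Apply Theorem 2.2 with $\tau=\varepsilon/2$. Lemma 3.3 and (3.3) bound its first term by $CJ(r)$. The threshold in the second term is at least $cr^8$. By (3.7) and Lemma 3.3, that term is at most $C\log^{d/2}(1/r)\le CJ(r)$. ∎

We call a region *polyhedral* if it is a finite union of open convex polytopes, and we put $\Sigma=\overline\Omega_c\cap\overline\Omega_o$.

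**Corollary 3.5.** *Under the hypotheses of Theorem 3.4, the bounds in the table of Section 1 hold, with constants that also depend on the regions.*

*Proof.* If $\rho\ge\delta>0$, then $J(r)\le|\Omega|\delta^{-d}\log^d(1+\delta/r)$. Now let the regions be polyhedral, and let $\Sigma\ne\emptyset$ have dimension $e$. Hoffman's error bound [16], applied to each intersecting pair of closed polytopes, gives $\operatorname{dist}(x,\Sigma)\le C\rho(x)$ in $\Omega$. Hence $|\{\rho\le s\}|\le Cs^{d-e}$. Splitting the integral at $\rho=2^nr$ yields
$$J(r)\le C\sum_{0\le n\le C\log(1/r)}(n+1)^d(2^nr)^{-e}.\qquad∎$$

**Remark 3.6.** Some condition on the time step is necessary. Take $\theta=1/2$, $A=A^T$ and $Q=0$. Then $\mathbf S$ is block triangular with diagonal blocks $\Psi$. For fixed $n_t$, all but a bounded number of its eigenvalues are close to $(-1)^{n_t}$. Thus $N(1/4)=2n_y-O(1)$ as $h\to0$.

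### 3.4. Convergence of GMRES

Eigenvalues alone do not determine the convergence of GMRES, so we use the factorization (2.3) again. Let $\mathbf r_k$ be the preconditioned residuals of unrestarted GMRES in the Euclidean norm, and put $J_1(r)=\int_r^1J(s)\,ds/s$.

**Theorem 3.7.** *Under the hypotheses of Theorem 3.4, for all $k\ge0$,*
$$n_t^{-1/2}\|\mathbf r_{k+1}\|\le e^{CJ_1(r)}\,\varepsilon^k\,\|\Gamma\mathbf r_0\|.$$

The left hand side is the root mean square of the residual over the time steps, and $\|\Gamma\mathbf r_0\|\le\|\mathbf r_0\|$.

*Proof.* The condition number of $M$ is bounded, so we may estimate residual polynomials in the scaled variables. Put $\hat{\mathbf P}=(I-\mathbf S)^{-1}$ and $\xi_j=\hat{\mathbf P}^{j+1}\Gamma\mathbf r_0$. From $\mathbf{PL}=\mathbf L\hat{\mathbf P}$ and $I-\mathbf P=-\mathbf{PL}\Gamma$ we get, for every polynomial $\pi$,
$$\pi(\mathbf P)(I-\mathbf P)\mathbf r_0=-\mathbf L\,\pi(\hat{\mathbf P})\xi_0.\tag{3.8}$$
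Lemma 3.3 gives $\|\Psi\|\le e^{-c}$, so $\|\hat{\mathbf P}\|\le Cb^2$ by (2.4). The recursions in the proof of Lemma 2.1 bound each block of $\mathbf L\xi$ by $(1+b^2)\|\xi\|$. Hence $\|\mathbf L\|\le Cb^2\sqrt{n_t}$.

Let $\eta=\varepsilon/(4b)$, $\mathbf Y\xi=(\eta\xi,\mathbf O\xi)$ and $\|\xi\|_*=\|\mathbf Y\xi\|$. Then $\eta\|\xi\|\le\|\xi\|_*\le2b\|\xi\|$ and
$$\mathbf{YS}=\mathbf{ZY},\qquad\mathbf Z=\begin{pmatrix}\mathbf S_0&\eta\mathbf{RN}\\\eta^{-1}\mathbf{OS}_0&\mathbf{ORN}\end{pmatrix}.$$
The singular values of $\mathbf S$ in the norm $\|\cdot\|_*$ are therefore at most $s_j(\mathbf Z)$.

We have $\mathbf S\xi_j=\xi_j-\xi_{j-1}$. Writing a distance as a quotient of volumes gives Moret's estimate in the form
$$
\min_{\deg\pi\le k,\ \pi(0)=1}\|\pi(\hat{\mathbf P})\xi_0\|_*
=\frac{\|\xi_0\wedge\mathbf S\xi_1\wedge\dots\wedge\mathbf S\xi_k\|_*}{\|\xi_1\wedge\dots\wedge\xi_k\|_*}
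\le\|\xi_0\|_*\prod_{j\le k}s_j(\mathbf Z).
$$
If the denominator vanishes, the minimum is zero because $\hat{\mathbf P}$ is invertible.

The nonzero blocks of $\mathbf{OR}$ are $H$ and $-H^T$. Split $\mathbf Z$ into its first block column and the two remaining blocks. For $\tau\ge\varepsilon$ this gives
$$\nu(\mathbf Z,\tau)\le2\nu(H,\tau/3)+2\nu\big(\Psi,\varepsilon^2/(15b^2)\big)\le CJ\big((\tau\sqrt\alpha)^{1/2}\big)+C\log^{d/2}(1/r).$$
Also $\|\mathbf Z\|\le7b^2/\varepsilon$, and $J_1(r)\ge c\log^{d+1}(1/r)$ by (3.3). Therefore
$$\prod_{j\le k}s_j(\mathbf Z)\le\varepsilon^k\exp\int_\varepsilon^{7b^2/\varepsilon}\nu(\mathbf Z,\tau)\frac{d\tau}\tau\le\varepsilon^ke^{CJ_1(r)}.$$
Apart from $\sqrt{n_t}$, the remaining factors in (3.8) amount to $Cb^6/\varepsilon\le e^{CJ_1(r)}$. ∎

**Corollary 3.8.** *Under the assumptions of Section 3.1, let the regions have positive distance. For $0<\mathrm{tol}<1$ put $\ell=\log(4/\alpha)+\log^{1/(d+1)}(n_t/\mathrm{tol})$. If $\kappa n_t\ge C_0\ell$, then GMRES reaches $\|\mathbf r_k\|\le\mathrm{tol}\,\|\mathbf r_0\|$ within*
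$$C\big(\log^d(4/\alpha)+\log^{d/(d+1)}(n_t/\mathrm{tol})\big)$$
*iterations, where $C$ also depends on the distance.*

*Proof.* Take $\varepsilon=e^{-\ell}$. Then $\log(1/r)\le\ell$, and Theorem 3.7 gives $\|\mathbf r_{k+1}\|\le\sqrt{n_t}\exp(C\ell^{d+1}-k\ell)\|\mathbf r_0\|$. Choose $k=\lceil(C+1)\ell^d\rceil$. ∎

### 3.5. Comparison with previous estimates

The rank argument of [1, Thm. 3.5] guarantees termination of GMRES after $2n_y+1=O(h^{-d})$ steps. Corollary 3.8 removes the dependence on $h$. It applies to the unmodified preconditioner and to the advection-diffusion example (4.3) of [1], whose regions are separated.

For distributed control and full observation, $J_1(r)$ grows like a power of $1/\alpha$. In that case the convergence rates of [3, 5], obtained for other preconditioners, have better dependence on $\alpha$ than Theorem 3.7.

## 4. Sharpness for the heat equation

Fix a quasi-uniform family of meshes. Let $M$ and $A$ be the Galerkin mass and stiffness matrices for $-\Delta$. Let $Q$ and $\alpha BR^{-1}B^T$ be the mass matrices over nonempty open sets $\Omega_o$ and $\Omega_c$, respectively. As before, $0<\varepsilon\le1/4$, $0<\alpha\le1$ and $T\ge1$. Constants may now depend on the regions.

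A statement holds *for fine discretizations* if it holds for all sufficiently small $h$ and, for each such $h$, all sufficiently large $n_t$. These thresholds may depend on all parameters.

**Theorem 4.1.**

*(i) Let the regions have positive distance. There are $c,r_0>0$, independent of $\alpha,\varepsilon,T,\theta$, such that for $r=(\varepsilon\sqrt\alpha)^{1/2}\le r_0$ and fine discretizations,*
$$N(\varepsilon)\ge c\log^d(1/r).$$
*If $\alpha\le r_0$, then for fine discretizations $\mathbf P$ has an eigenvalue of modulus at most $\alpha^c$.*

*(ii) Let the regions be polyhedral, and let $\Sigma\cap\Omega$ be nonempty and of the same dimension $e$ as $\Sigma$. For fixed $\alpha$ and $T$ there is $c>0$ such that, for all small $\varepsilon$ and fine discretizations,*
$$N(\varepsilon)\ge c\log^{d+1}(1/\varepsilon)\quad\text{if }e=0,\qquad N(\varepsilon)\ge c\,\varepsilon^{-e/2}\quad\text{if }e\ge1.$$

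*Proof.* Let $\mu_j$ be the eigenvalues of $\mathbf S_T$, and put $\mathcal N(\tau)=\#\{j:|\mu_j|>\tau\}$. Theorem 2.3 and (2.5) give $N(\varepsilon)\ge\mathcal N(2\varepsilon)$ for large $n_t$. Letting $n_t\to\infty$ in Theorem 2.2 and Lemma 3.3 gives
$$\mathcal N(\tau)\le CJ\big((\tau\sqrt\alpha)^{1/2}\big)\quad(0<\tau\le1),\qquad|\mu_j|\le C/\alpha.\tag{4.1}$$
Using (4.1), Appendix A proves the required lower bounds for $\mathcal N$ and $\max_j|\mu_j|$ in case (i). Appendix B treats case (ii). ∎

Thus Corollary 3.8 holds even though eigenvalues approach zero at least like a power of $\alpha$.

## 5. Conclusions

We have bounded the number of outlying eigenvalues of the time-periodic preconditioned matrix by two numerical ranks. For the parabolic problems of Section 3.1, and under (3.7), the bound becomes the mesh-independent integral (1.3). Its order is attained by the heat equation in the cases of Theorem 4.1.

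We have not shown that the GMRES iteration bound is sharp. The constants also depend on the coercivity in (3.1), so the limit of vanishing diffusion is not covered.

## Appendix A. Separated regions

With the operators (2.7), put
$$X_t=\mathsf O_t^*(I+\mathsf T_t\mathsf T_t^*)^{-1}\mathsf O_t,\qquad W_t=\mathsf R_t(I+\mathsf T_t^*\mathsf T_t)^{-1}\mathsf R_t^*.$$
Computing $\mathbf N$ in (2.3) gives, with a real matrix $\Phi$,
$$\mathbf S_T=\begin{pmatrix}\Phi&W_T\\-X_T&\Phi^T\end{pmatrix}.\tag{A.1}$$
The eigenvalues of $X_TW_T$ are finite horizon versions of the invariants of Jonckheere and Silverman [17].

**Lemma A.1.** *For all $\beta>0$, we have $\det(I+\beta^2X_TW_T)\le\prod_j(1+\beta|\mu_j|)$.*

*Proof.* Let $Y(\zeta)=X_T^{1/2}(I-\zeta\Phi)^{-1}W_T^{1/2}$. Enumerate its minors, including the empty one, and let $k_l$ be the order of the $l$-th minor. Its product with $\det(I-\zeta\Phi)$ is a bordered determinant, hence a real polynomial $\pi_l$. For real $\zeta$, a Schur complement and the Cauchy–Binet formula give
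$$\det(I-\zeta\mathbf S_T)=\det(I-\zeta\Phi)^2\det(I+\zeta^2Y^TY)=\sum_l\big(\zeta^{k_l}\pi_l(\zeta)\big)^2.$$

Let $q(\zeta)=\prod_j(1-\zeta\tilde\mu_j)$, where $\tilde\mu_j\in\{\mu_j,\bar\mu_j\}$ has nonnegative imaginary part. The rational functions $(\zeta^{k_l}\pi_l)^2/q$ have no poles in the open upper half-plane, and their moduli sum to one on $\mathbb R$. They are therefore bounded in that half-plane. The maximum principle for the sum of their moduli gives
$$\sum_l|\zeta^{k_l}\pi_l(\zeta)|^2\le|q(\zeta)|\le\prod_j(1+|\zeta||\mu_j|)\qquad(\operatorname{Im}\zeta\ge0).$$
By conjugation, the outer inequality holds for all $\zeta$. The mean of the left hand side over $|\zeta|=\beta$ is at least $\sum_l\beta^{2k_l}\pi_l(0)^2=\det(I+\beta^2X_TW_T)$. ∎

Separating the eigenvalues at modulus $1/\beta$, we obtain
$$\log\det(I+\beta^2X_TW_T)\le\mathcal N(1/\beta)\log\big(1+\beta\max_j|\mu_j|\big)+\int_0^1\mathcal N(s/\beta)\,ds.\tag{A.2}$$

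Let $\mathcal H_t^\Delta$ be the operator on $L^2((0,t)\times\Omega)$ with kernel $\chi_{\Omega_o}e^{(s+s')\Delta}\chi_{\Omega_c}$. Replacing $e^{s\Delta}$ by its Galerkin approximation gives an operator with the singular values of $\sqrt\alpha\,\mathsf O_t\mathsf R_t$. These operators converge strongly as $h\to0$, so the max-min principle gives
$$\liminf_{h\to0}\sqrt\alpha\,s_j(\mathsf O_t\mathsf R_t)\ge s_j(\mathcal H_t^\Delta).\tag{A.3}$$

**Lemma A.2.** *Let the regions have distance $\delta>0$. Let $\beta\ge1$ and $\ell=\log(\beta/\sqrt\alpha)$. If $\ell$ is large and $h$ is small, then $\log\det(I+\beta^2X_TW_T)\ge c\ell^{d+1}$.*

*Proof.* The operators $\mathsf T_T$ and $\mathsf R_T$ are proportional to $\alpha^{-1/2}$. Hence $X_T$ and $\alpha W_T$ do not increase when $\alpha$ is replaced by $\alpha/\beta^2$. It therefore suffices to treat $\beta=1$, $\alpha^{-1/2}=e^\ell$.

Put $\psi(t)=\log\det(I+\mathsf T_t^*\mathsf T_t)$, which is finite because $\mathsf T_t$ is Hilbert–Schmidt. Taking a Schur complement, we find
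$$\mathsf T_{2t}=\begin{pmatrix}\mathsf T_t&0\\\mathsf O_t\mathsf R_t&\mathsf T_t\end{pmatrix}\quad\Longrightarrow\quad\psi(2t)=2\psi(t)+\log\det(I+X_tW_t).$$
Since $y^TX_ty=\min_u(\|\mathsf O_ty+\mathsf T_tu\|^2+\|u\|^2)$, the matrix $X_t$ is nondecreasing in $t$. The same argument for the dual system applies to $W_t$. Thus, if $2^{q-1}t_0\le T$,
$$\log\det(I+X_TW_T)\ge2^{-q}\psi(2^qt_0)-\psi(t_0).\tag{A.4}$$

We first bound $\psi(t_0)$. Use (3.4) and the second identity in (3.5) with $w=\max\{C_2t,h/c_0\}$, where $C_2$ is large. This gives $\|g(t)\|\le Ce^{\ell-\delta/(2w)}$. For $t\le1$, the trace norm of $g(t)$ is at most
$$e^\ell\operatorname{tr}e^{-t\hat A}\le Ce^\ell\min\{t^{-d/2},h^{-d}\}\le Ce^\ell w^{-d}.$$
Multiplying the two bounds yields $\|g(t)\|_F^2\le Ce^{2\ell-\delta/(4w)}$. For $t_0=\delta/(8C_2\ell)$ and small $h$, it follows that $\psi(t_0)\le\|\mathsf T_{t_0}\|_{\rm HS}^2\le C$.

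Next we use the observability inequality of [18, Thms. 1, 3 and Rem. 2]; see also [19]. For a bounded Lipschitz polyhedron $\Omega$ and a nonempty open $\omega\subset\Omega$, there is $C_*$ such that
$$\|e^{t\Delta}y\|_{L^2(\Omega)}^2\le e^{2C_*/t}\int_0^t\|e^{s\Delta}y\|_{L^2(\omega)}^2\,ds\qquad(0<t\le1).$$
Applied to both regions, it bounds both Gramians of $\mathcal H_t^\Delta$ from below by $e^{-2C_*/t}e^{2t\Delta}$. Hence $s_j(\mathcal H_t^\Delta)\ge e^{-2C_*/t-2t\lambda_j}$.

Choose $q\ge1$, independent of $\ell$, such that $t=2^{q-1}t_0\ge8C_*/\ell$. For large $\ell$ we have $t\le1$. By Weyl's law, $s_j(\mathcal H_t^\Delta)\ge e^{-\ell/3}$ for $j\le c\ell^d$. By (A.3), the block $\mathsf O_t\mathsf R_t$ of $\mathsf T_{2t}$ has at least $c\ell^d$ singular values above $e^{\ell/2}$ when $h$ is small. So $\psi(2^qt_0)\ge c\ell^{d+1}$, and (A.4) proves the claim. ∎

*Proof of Theorem 4.1(i).* By (4.1), the integral in (A.2) is at most $C\ell^d$, and the logarithm on the right is at most $C\ell$. With $\beta=1/(2\varepsilon)$, Lemma A.2 gives $\mathcal N(2\varepsilon)\ge c\ell^d$, where $\ell=\log(1/(2r^2))$.

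With $\beta=1$, use instead $\mathcal N(1)\le C\ell^d$. Then (A.2) gives $\log(1+\max_j|\mu_j|)\ge c\log(1/\alpha)$ for small $\alpha$. Theorem 2.3 yields the small eigenvalue of $\mathbf P$. ∎

## Appendix B. Touching and overlapping regions

Here constants may also depend on $\alpha$ and $T$. Let $k_\Omega(t,x,x')$ be the Dirichlet heat kernel, and let $k_0=(4\pi t)^{-d/2}e^{-|x-x'|^2/(4t)}$. For $t\le1$ and $x'$ in a compact subset of $\Omega$, the maximum principle gives
$$0\le k_0-k_\Omega\le Ce^{-c/t}.\tag{B.1}$$

**Lemma B.1.** *Under the hypotheses of Theorem 4.1(ii), for small $\tau$, the number $\nu(\mathcal H_T^\Delta,\tau)$ is at least $c\tau^{-e/2}$ if $e\ge1$, and at least $c\log^{d+1}(1/\tau)$ if $e=0$.*

*Proof.* **Case $e\ge1$.** For a large constant $\Lambda$ and small $s$, choose $c(\Lambda s)^{-e}$ points $\xi_i$ in a fixed compact subset of $\Sigma\cap\Omega$, with mutual distances at least $\Lambda s$. The ball $B(\xi_i,s)$ meets each region in measure at least $cs^d$.

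Test $\mathcal H_T^\Delta$ with the normalized indicators of $(s^2,2s^2)\times(B(\xi_i,s)\cap\Omega_o)$ and $(s^2,2s^2)\times(B(\xi_j,s)\cap\Omega_c)$. By (B.1), the diagonal entries of the resulting matrix are at least $cs^2$. The other entries are at most $Cs^2\exp(-c|\xi_i-\xi_j|^2/s^2)$. For large $\Lambda$, all its singular values are therefore at least $cs^2$.

**Case $e=0$.** We may assume $0\in\Sigma\cap\Omega$. By convexity, there are congruent closed axis-parallel cubes in $\Omega_o$ and $\Omega_c$ whose dilates by any $s\in(0,1]$ remain in these regions, at distance at least $cs$ from their boundaries. For $n$ divisible by four, let $x$ and $x'$ run through uniform grids of $n^d$ points in the two cubes.

Put $a_i=\Lambda^{-i}$ and $t_i=a_i^2/n$ for $1\le i\le n$, with $\Lambda\ge2$. Define a matrix $\mathcal G$ with blocks
$$\mathcal G_{ij}=\big[(a_ia_j)^{d/2}\,k_0(t_i+t_j,\,a_ix,\,a_jx')\big]_{x,x'}.$$
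Up to diagonal scalings with entries between $C^{-n}$ and $C^n$, the block $\mathcal G_{ii}$ is a Kronecker power of the Vandermonde matrix with nodes $\exp(c_1l/n)$, $0\le l<n$, for a fixed $c_1>0$. The coefficients of the $l$-th Lagrange polynomial are at most $(Cn)^{n-1}/(l!\,(n-1-l)!)\le C^n$. Hence $\|\mathcal G_{ii}^{-1}\|\le C^n$.

For $j>i$ and $a=\Lambda^{i-j}$, the entries of $\mathcal G_{ij}$ are $a^{d/2}k_0((1+a^2)/n,x,\zeta x')$ at $\zeta=a$. This function of $\zeta$ extends analytically to $|\zeta|\le1$ with bound $C^n$. By Taylor expansion, each entry equals a polynomial in $x'$ of degree less than $n/4$, up to an error $C^na^{n/4}$. For $j<i$ the same holds in $x$.

Let $\Pi$ be the orthogonal projection that annihilates these polynomials on the grid. Its kernel has dimension at most $n^d/4$. Thus $\Pi\mathcal G_{ii}\Pi$ has $n^d/2$ singular values at least $C^{-n}$, while
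$$\|\Pi\mathcal G_{ij}\Pi\|\le C^n\Lambda^{-|i-j|n/4}\qquad(i\ne j).$$
Replacing $k_0$ by $k_\Omega$ changes each entry by at most $C\exp(-cn\Lambda^2)$. These constants do not depend on $\Lambda$. For a fixed large $\Lambda$, the matrix $[k_\Omega(t_i+t_j,a_ix,a_jx')]$ therefore has $n^{d+1}/2$ singular values at least $C^{-n}$.

Near the sample points, the first derivatives of $k_\Omega$ are at most $C^n$ by interior regularity. Replace the points $(t_i,a_ix)$ and $(t_j,a_jx')$ by normalized indicators of disjoint space-time cubes of side $C_3^{-n}$, with $C_3$ large. After enlarging $C$, this gives $\nu(\mathcal H_T^\Delta,C^{-n})\ge n^{d+1}/2$. ∎

*Proof of Theorem 4.1(ii).* Since $\|\mathsf T_T\|\le C$, the $j$-th largest eigenvalue of $X_TW_T$ is at least $c\,s_j(\mathsf O_T\mathsf R_T)^2$. By (A.3) and Lemma B.1, for large $\beta$ and small $h$,
$$\log\det(I+\beta^2X_TW_T)\ge\begin{cases}c\log^{d+2}\beta,&e=0,\\c\,\beta^{e/2},&e\ge1.\end{cases}\tag{B.2}$$
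If $e=0$, the integral in (A.2) is $O(\log^{d+1}\beta)$ by (4.1). Hence $\mathcal N(1/\beta)\ge c\log^{d+1}\beta$, as required.

Let $e\ge1$. Applying (A.1) on $(t,T)$ shows that $\Phi$ is the propagator of $\dot y=-(\hat A+\hat B\hat B^TX_{T-t})y$. Here $\hat A$ is symmetric, its $j$-th eigenvalue is at least $\lambda_j$, and the second term is bounded. Liouville's formula for $m$-dimensional volumes gives
$$\prod_{j\le m}s_j(\Phi)\le\exp\Big(-T\sum_{j\le m}(\lambda_j-C)\Big),\qquad\text{so}\qquad s_m(\Phi)\le C\exp(-cm^{2/d}).$$

Given a large $\beta_0$, at most $C\log^{d/2}\beta_0$ eigenvalues of $\exp(T\hat A)$ lie below $3\beta_0$. We can therefore choose $\beta\in[\beta_0,2\beta_0]$ with $\|(I\mp\beta\exp(-T\hat A))^{-1}\|\le C\beta$. By (2.4), $\|(I\mp\beta\mathbf S_T)^{-1}\|\le C\beta^3$. Since
$$\det(I+\beta^2X_TW_T)=\det\big(I\mp\beta\mathbf S_T\pm\beta\operatorname{diag}(\Phi,\Phi^T)\big),$$
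we obtain, for both signs,
$$\det(I+\beta^2X_TW_T)\le|\det(I\mp\beta\mathbf S_T)|\prod_j\big(1+C\beta^4s_j(\Phi)\big)^2.$$
The logarithm of the last product is $O(\log^{1+d/2}\beta)$. Multiply the two inequalities and use (B.2) at $\beta_0$. This gives
$$c\beta^{e/2}\le\sum_j\log(1+\beta^2|\mu_j|^2)=\int_0^\infty\mathcal N(s/\beta)\frac{2s}{1+s^2}\,ds.$$

By (4.1), $\mathcal N(\tau)\le C\tau^{-e/2}$ for all $\tau>0$. Since $1\le e\le3$, there is a fixed $\eta>0$ such that the range $s\notin[\eta,1/\eta]$ contributes at most half of the left hand side. Hence $\mathcal N(\eta/\beta)\ge c\beta^{e/2}$. Taking $\beta_0=\eta/(4\varepsilon)$ yields $\mathcal N(2\varepsilon)\ge c\varepsilon^{-e/2}$. ∎

## References

[1] M. Heinkenschloss and N.J. Kroeger, A new diagonalization based method for parallel-in-time solution of linear-quadratic optimal control problems. *ESAIM Control Optim. Calc. Var.* **30** (2024) 62.

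[2] S.-L. Wu and T. Zhou, Diagonalization-based parallel-in-time algorithms for parabolic PDE-constrained optimization problems. *ESAIM Control Optim. Calc. Var.* **26** (2020) 88.

[3] A. Bouillon, G. Samaey and K. Meerbergen, On generalized preconditioners for time-parallel parabolic optimal control. *SIAM J. Sci. Comput.* **46** (2024) A2298–A2323.

[4] P.Y. Fung and S.Y. Hon, Block ω-circulant preconditioners for parabolic optimal control problems. *SIAM J. Matrix Anal. Appl.* **45** (2024) 2263–2286.

[5] S.Y. Hon, P.Y. Fung and X.-L. Lin, An optimal diagonalization-based preconditioner for parabolic optimal control problems. *SIAM J. Matrix Anal. Appl.* **47** (2026) 214–243.

[6] G. Garai, Continuous two-sided ParaDiag convergence for parabolic optimal control. arXiv:2612.17431 (2026).

[7] B. Heinzelreiter and J.W. Pearson, Diagonalization-based parallel-in-time preconditioners for instationary fluid flow control problems. arXiv:2405.18964 (2024).

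[8] I.C. Gohberg and M.G. Krein, *Introduction to the Theory of Linear Nonselfadjoint Operators*. American Mathematical Society (1969).

[9] E.B. Davies, *Heat Kernels and Spectral Theory*. Cambridge University Press (1989).

[10] M. Bebendorf and W. Hackbusch, Existence of $\mathcal H$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients. *Numer. Math.* **95** (2003) 1–28.

[11] I. Moret, A note on the superlinear convergence of GMRES. *SIAM J. Numer. Anal.* **34** (1997) 513–516.

[12] J. Blechta, Stability of linear GMRES convergence with respect to compact perturbations. arXiv:2005.12960 (2020).

[13] M.R. Opmeer, Decay of Hankel singular values of analytic control systems. *Systems Control Lett.* **59** (2010) 635–638.

[14] M. Lazar and E. Zuazua, Eigenvalue bounds for the Gramian operator of the heat equation. *Automatica* (2024).

[15] R.A. Horn and C.R. Johnson, *Topics in Matrix Analysis*. Cambridge University Press (1991).

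[16] A.J. Hoffman, On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* **49** (1952) 263–265.

[17] E.A. Jonckheere and L.M. Silverman, A new set of invariants for linear systems: application to reduced order compensator design. *IEEE Trans. Automat. Control* **28** (1983) 953–964.

[18] J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, Observability inequalities and measurable sets. *J. Eur. Math. Soc.* **16** (2014) 2433–2475. Numbering as in arXiv:1202.4876.

[19] L. Miller, A direct Lebeau–Robbiano strategy for the observability of heat-like semigroups. *Discrete Contin. Dyn. Syst. Ser. B* **14** (2010) 1465–1485.
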